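# Relative-Error Evaluation of Scalar α-Stable Distributions with an Operation Count Independent of the Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Numerical methods for $\alpha$-stable densities are known to deteriorate near $\alpha=1$, for small $\alpha$, for nearly extreme skewness, and in the tails. We prove that none of these regimes requires additional arithmetic operations. The density, the distribution function and the survival function of every scalar stable law can be evaluated at every point, with relative error at most $e^{-n}$, in at most $Cn\log n$ operations, where $C$ is an absolute constant. Operations are counted in exact real arithmetic with unit-cost elementary functions, and the count includes the construction of the quadrature rule. In the same model, the density of an elliptical stable vector in $\mathbb R^d$ can be evaluated with relative error $e^{-n}$ in $O(n^3\log^2n+\log(2d/\alpha))$ operations, given the quadratic form and the determinant of its shape matrix. Rounding errors are not analyzed.

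## 1 Introduction

Likelihood inference for a stable model requires the density at whatever parameters an optimizer or a Markov chain happens to visit. The relevant measure of accuracy is the relative error, because one density value that is wrongly returned as zero destroys the log-likelihood. Tail probabilities call for relative accuracy as well.

The standard tool is the integral representation of Zolotarev [2]. Its integrand is positive and elementary, but its shape degenerates in several ways. Near $\alpha=1$ it has an arbitrarily narrow peak whose position is known only implicitly. When $|\beta|$ is near $1$ or $\alpha$ is near $2$, a light tail and a very weak power tail compete on unrelated scales. As $\alpha\to0$, the mass spreads over an unbounded number of orders of magnitude of the integration variable.

Nolan [3] locates the peak numerically and integrates adaptively on both sides of it. Matsui and Takemura [4] add series expansions for the boundary cases of symmetric laws. Ament and O'Neil [5] combine precomputed quadrature rules with asymptotic series, leaving out small $\alpha$ and, for skewed laws, a neighborhood of $\alpha=1$. Boyarchenko and Levendorskiĭ [6] deform the Fourier inversion contour and obtain rapidly convergent trapezoidal rules, with prescriptions and bounds that depend on the parameters. Most recently, Tabbara et al. [1] switch among three formulas using cutoffs fitted against SciPy, and report windows in which SciPy itself returns zero. To our knowledge, no earlier method has a proved relative-error guarantee at a cost that is polylogarithmic in the accuracy uniformly over all parameters and arguments.

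This paper gives such a method. Its contributions are:

1. an algorithm for the scalar density and both tail probabilities, with relative error $e^{-n}$ and $O(n\log n)$ operations, uniformly in all inputs (Theorem 1);
2. a uniform description of the exponent in Zolotarev's integral, in the real and complex domains, which makes the algorithm possible (Lemma 1);
3. an extension to elliptical densities, for which Nolan [7] gave numerical methods, in which the dimension and $\alpha$ enter the cost only through an additive logarithm (Theorem 2).

Splitting the integral at its peak is due to [3], and high-order quadrature on geometrically graded meshes is classical [8]. What is new is that $O(\log n)$ panels always suffice, and that they can be found at a cost that does not depend on the input.

**Notations.** The constants $c,C>0$, and those implied by $O$, $\lesssim$ and $\asymp$, are absolute. The length of an interval $I$ is $|I|$. An *operation* is an exact real addition, subtraction, multiplication, division or comparison, or an evaluation of $\exp$, $\log$, $\sin$ or $\arctan$. We fix an integer $n\ge2$ and call an approximation *accurate* if it is correct up to a factor $1+O(e^{-n})$. Increasing $n$ by a constant turns this into relative error at most $e^{-n}$.

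## 2 Preliminaries on α-Stable Distributions

Let $f$ and $F$ be the density and the distribution function of the standard law $\mathcal S(\alpha,\beta;1)$, where $0<\alpha\le2$ and $|\beta|\le1$. Its characteristic function is

$$\exp\{-|u|^\alpha[1-\mathrm i\beta\tan(\tfrac{\pi\alpha}2)\operatorname{sign}u]\}\quad(\alpha\ne1),\qquad \exp\{-|u|[1+\mathrm i\beta\tfrac2\pi\operatorname{sign}u\log|u|]\}\quad(\alpha=1).$$

We put all cases of Zolotarev's representation into one family. Let

$$0<a\le1,\qquad b=1-a,\qquad \omega\ge0,\qquad \eta=b\omega<\pi,\qquad L=\pi-\eta .$$

For $0<t<L$ put $\varphi_1=at$, $\varphi_2=\eta+bt$ and $\varphi_3=\varphi_1+\varphi_2=\eta+t$. Define

$$v(t)=\begin{cases}\dfrac1b\Big[\log\sin\varphi_3-a\log\dfrac{\sin\varphi_1}a-b\log\dfrac{\sin\varphi_2}b\Big],&b>0,\\[3mm](\omega+t)\cot t-1+\log\dfrac{\sin t}{\omega+t},&b=0.\end{cases}$$

With the weights $w_0(u)=\exp(-e^u)$, $w_1(u)=\exp(u-e^u)$ and $w_2=1-w_0$, set

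$$I_k(z)=\int_0^L w_k\big(\log z-v(t)\big)\,dt,\qquad z>0.\tag{1}$$

For $\alpha\ne1$ let $\theta_0=\alpha^{-1}\arctan(\beta\tan\frac{\pi\alpha}2)$. Zolotarev's formulas, as stated in [3, Theorem 1], then read as follows.

| | $\alpha<1,\ x>0$ | $\alpha>1,\ x>0$ | $\alpha=1,\ \beta>0$ |
|---|---|---|---|
| $a$ | $\alpha$ | $1/\alpha$ | $1$ |
| $L$ or $\omega$ | $L=\frac\pi2+\theta_0$ | $L=\alpha(\frac\pi2+\theta_0)$ | $\omega=\frac{\pi(1-\beta)}{2\beta}$ |
| $f(x)$ | $\frac{\alpha I_1}{\pi(1-\alpha)x}$ | $\frac{I_1}{\pi(\alpha-1)x}$ | $\frac{I_1}{2\beta}$ |
| $F(x)$ | $\frac{\eta+I_0}\pi$ | $\frac{\pi\alpha-L+I_2}{\pi\alpha}$ | $\frac{I_0}\pi$ |
| $1-F(x)$ | $\frac{I_2}\pi$ | $\frac{I_0}{\pi\alpha}$ | $\frac{I_2}\pi$ |

Here $z=b\,a^{a/b}(x^\alpha\cos\alpha\theta_0)^{1/(\alpha-1)}$ if $\alpha\ne1$, and $z=\frac{2\beta}\pi\exp(-1-\frac{\pi x}{2\beta})$ if $\alpha=1$. The three columns are obtained from the variable $\theta$ of [3] by the substitutions $t=\theta+\theta_0$, $t=\alpha(\frac\pi2-\theta)$ and $t=\theta+\frac\pi2$.

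## 3 Scalar Density Evaluation

**Theorem 1.** *There are an absolute constant $C$ and a deterministic algorithm with the following property. Given $n\ge2$, a point $x$, and the parameters of a nondegenerate scalar stable law in parameterization 0 or 1, the algorithm returns the density, the distribution function and the survival function at $x$. Each has relative error at most $e^{-n}$, and at most $Cn\log n$ operations are used.*

The rest of this section proves the theorem. The proofs of three lemmas are deferred to the appendices.

### 3.1 Input standardization

An elementary affine map removes the scale, the location and the choice of parameterization. The reflection $(x,\beta)\mapsto(-x,-\beta)$ preserves $f$ and exchanges the two tails. Three cases remain outside the table.

- The Cauchy law is elementary.
- If $\alpha<1$, $\beta=-1$ and $x>0$, then $f(x)=0$ and $F(x)=1$.
- If $\alpha\ne1$ and $x=0$, then by [3] we have $F(0)=\frac12-\frac{\theta_0}\pi$ and $f(0)=\frac1\pi\Gamma(1+\frac1\alpha)\cos\theta_0\,(\cos\alpha\theta_0)^{1/\alpha}$. The Gamma value is covered by Lemma 3(b) below.

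Each entry for $f$, $F$ and $1-F$ in the table is an affine function of one integral, with explicit nonnegative coefficients. It therefore suffices to compute (1) accurately.

### 3.2 The shape of the exponent

Split $(0,L)$ at its midpoint. On each half let $r$ be the distance to the outer endpoint, so that $r=t$ on the left and $r=L-t$ on the right. Put

$$y=\log r\in(-\infty,\log(L/2)],\qquad D(y)=|dv/dy| .$$

The *breakpoints* are the following values of $r$.

- On the left half: $\eta$, $\omega$, and also $\sqrt\omega$ if $\omega<1$.
- On the right half: $\nu=\min(aL,\pi-aL)$, $(\pi-aL)/a$ and $aL/b$.

Those lying in $(0,L/2)$ cut the range of $y$ into at most four *cells*. Let $y_0=\log\min(\eta,L/2)$ on the left and $y_0=\log\min(\nu,L/2)$ on the right. The cell $y\le y_0$ is the *end cell*. It is empty if $y_0=-\infty$, which is always the case when $b=0$.

**Lemma 1.** *The function $v$ is strictly decreasing in $t$, and the following hold on each half.*

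*(a) On the end cell, $D\asymp D_0$ and $D(y)=D_0(1+O(e^{y-y_0}))$, where $D_0=a/b$ on the left and $D_0=1/b$ on the right. On every other cell, $D(y)/D(y')\asymp e^{j(y-y')}$ for some $j\in\{-2,-1,2\}$.*

*(b) $|v|\le CD$ for $y\ge y_0$.*

*(c) As a function of $y$, $v$ continues holomorphically to the disc of radius $1/4$ about each real point $y$ of the range, and its derivative is bounded there by $CD(y)$. The same holds along the whole line $y+\mathrm i\mathbb R$ if $y$ is at distance more than $1$ from the ends of its cell. In particular, $|(\log D)'|\le C$.*

*(d) Given a value attained by $v$ and an integer $m\ge1$, the corresponding $y$ can be found within $e^{-m}$ in $O(m)$ operations.*

Part (b) is the key to uniformity. It says that, outside the end cell, a dyadic interval of $|v|$ has bounded length in $y$, whatever the parameters are.

### 3.3 Quadrature tools

A positive function $\Phi$ on a bounded interval $I$ is *tame* if it continues holomorphically to the complex $c|I|$-neighborhood of $I$ and satisfies $|\Phi|\le e^{Cn}\min_I\Phi$ there. Tameness passes to subintervals and to products of two functions.

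An interval $U$ is *regular* if either $U\subset(-\infty,0]$ and $|U|\le1+\operatorname{dist}(U,0)$, or $U\subset[0,\infty)$ and $|U|\le1$.

**Lemma 2.** *(a) The integral of a tame function is given accurately by a rule with positive weights that uses $O(n)$ accurate values of the function. The rule is constructed once, in $O(n\log n)$ operations.*

*(b) An interval on which $u$ and $e^u$ both vary by $O(n)$ splits explicitly into $O(\log n)$ regular intervals. On each of them $w_0$ and $w_1$ are tame, and so is $w_2$ if the interval lies in $(-\infty,\log n]$.*

**Lemma 3.** *(a) Let $H(\xi)=\gamma\xi-\rho_1e^{\kappa_1\xi}-\rho_2e^{\kappa_2\xi}$, with $\gamma\in\mathbb R$, $\rho_i\ge0$ and $\kappa_i>0$. Let $W$ be a closed interval with $\int_We^H<\infty$. Suppose that a maximizer $\xi_*$ of $H$ on $W$ is given, and put $H_*=H(\xi_*)$. In $O(n)$ operations one finds a bounded interval $W'\subset W$ such that $H_*-H\le Cn$ on $W'$ and*

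$$\int_{W\setminus W'}e^{(H-H_*)/2}\,d\xi\le Ce^{-2n}\,\big|\{\xi\in W:H\ge H_*-1\}\big|.\tag{2}$$

*One also finds a partition of $W'$ into $O(\log n)$ intervals, on each of which $e^H$ is an accurate approximation of a tame function.*

*(b) For any real $\gamma$ and any interval $W$, the integral $\int_We^{\gamma u}w_k(u)\,du$, if finite, can be computed accurately in $O(n\log n)$ operations.*

### 3.4 Hybrid evaluation strategy

Fix one half and one weight $w=w_k$. With $u=\log z-v$ and $K=e^y/D$, the contribution of this half to (1) is

$$\int e^yw(u)\,dy=\int K\,w(u)\,du .$$

By Lemma 1(c), $\log K$ is a $C$-Lipschitz function of $y$. We store every cut point through its exact value of $v$. A cut prescribed in terms of $y$ is converted by evaluating $v$.

A *panel* is a bounded interval $Y$ of the variable $y$, together with its image $U$ in the variable $u$. It is *good* if $w$ is tame on $U$ and $e^yw(u(y))$ is tame on $Y$.

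A good panel is integrated accurately in $O(n)$ operations, as follows. Locate the ends of $Y$ within $e^{-C'n}$ by Lemma 1(d), where $C'$ is a large constant.

- If the computed length is at most $e^{-n}$, then $K$ is accurately constant on the panel. Apply Lemma 2(a) to $w$ on $U$.
- Otherwise, apply Lemma 2(a) on a computed subinterval of $Y$ that omits a length of at most $4e^{-C'n}$. The integrand varies on $Y$ by a factor of at most $e^{Cn}$, so the relative loss is $O(e^{(C+1-C')n})=O(e^{-n})$.

We now remove four regions in turn. Each is understood to be intersected with what the previous ones have left.

**Region 1: the far end, $y\le y_1:=y_0-n$.** Lemma 1(a) gives $|u-u(y_1)|=D_0(y_1-y+O(e^{-n}))$. Hence

$$K=\frac{e^{y_1}}{D_0}\exp\Big(-\frac{|u-u(y_1)|}{D_0}\Big)\big(1+O(e^{-n})\big),$$

and Lemma 3(b) applies. From now on $y>y_1$.

**Region 2: saturation.** This is $u\le-n$ for $w_0$ and $u\ge\log n$ for $w_2$. It is empty for $w_1$. Here $w=1+O(e^{-n})$, so we need only $\int e^y\,dy$. Locate the finite ends within $e^{-3n}$. If the computed length exceeds $e^{-n}$, use the antiderivative $e^y$. Otherwise multiply one value of $K$ by the exact length in $u$.

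**Region 3: the center, $|v|\le h:=1/(1+z)$.** For complex $u$ with $|u-\log z|\le Ch$ we have $|e^u-z|\lesssim1$ and $|e^u|\asymp z$. For each of the three weights it follows that

$$|w(u)|\lesssim\min_{-h\le v\le h}w(\log z-v).\tag{3}$$

For $w_2$, both sides are compared with $\min(1,z)$.

In particular, $w$ is constant on the center up to a bounded factor. We may therefore discard all values of $y$ lying more than $n+O(1)$ below the upper end of the region.

Intersect the rest with each cell. Locate the ends of each intersection within $1$, and cut it at distances $1,2,4,\dots$ from both computed ends. This gives $O(\log n)$ panels, each satisfying $|Y|\le2+\operatorname{dist}(Y,\text{ends})$.

We claim that $|v|\lesssim h$ on a complex $c|Y|$-neighborhood of each panel. If $|Y|\le16$, this follows from the disc bound in Lemma 1(c), because $|Y|\max_YD\asymp|U|\le2h$.

If $|Y|>16$, take a real $y$ within $|Y|/4$ of $Y$. It is at distance at least $|Y|/2$ from both ends of the intersection. By Lemma 1(a), $D\gtrsim D(y)$ on a segment of length $|Y|/2$ on one side of $y$. The integral of $D$ over that segment is at most $2h$, so $D(y)\lesssim h/|Y|$. The bound on vertical lines in Lemma 1(c) now proves the claim.

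By (3), and since $|Y|=O(n)$, all these panels are good.

**Region 4: the outer intervals, $v\ge h$ and $v\le-h$.** Consider either one, as a closed interval $W$ of the variable $u$. Let $u_*$ maximize $w$ on $W$. This point is explicit: it is the left end for $w_0$, the point nearest to $0$ for $w_1$, and the right end for $w_2$. Write $y_*,K_*,w_*$ for the values at $u_*$, and put

$$\Delta=|u-u_*|+|e^u-e^{u_*}| .$$

First, we have

$$\Delta/4-Cn\le\log(w_*/w(u))\le\Delta\qquad\text{on }W.\tag{4}$$

The upper bound is immediate, using $0<(\log w_2)'\le1$ for $w_2$. The lower bound is checked case by case.

- For $w_0$ we have $u\ge u_*\ge-n$, so $u-u_*\le n+(e^u-e^{u_*})$.
- For $w_1$, either $u\le u_*\le0$ and $|e^u-e^{u_*}|\le1$, or $u\ge u_*\ge0$ and $u-u_*\le\log(1+e^u-e^{u_*})$.
- For $w_2$ we have $e^u\le n$ and $w_2\asymp\min(1,e^u)$.

Second, $\Delta\ge c(1+e^{u'})\min(1,|u-u_*|)$ holds both for $u'=u$ and for $u'=u_*$. Since $|u-u_*|\le(1+\Delta)\min(1,|u-u_*|)$, we get

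$$|u-u_*|\le\frac{C(1+\Delta)^2}{1+e^{u'}},\qquad u'\in\{u,u_*\}.\tag{5}$$

Consequently, the values of $|v|$ at $u$ and at $u_*$ are within a factor $C(1+\Delta)^2$ of each other. If the smaller of the two is at least $1$, this is clear. Otherwise $1+e^{u'}\ge(1+z)/e$ at the point where it is attained, and (5) bounds the difference by $C(1+\Delta)^2h$.

By Lemma 1(b), $|dy|\le C|dv|/|v|$ outside the interval $(y_1,y_0)$, which has length $n$. Therefore

$$|y-y_*|\le n+C\log(2+\Delta),\qquad |\log(K/K_*)|\le Cn+C\log(2+\Delta).\tag{6}$$

Let $W'$ be the explicit subinterval of $W$ on which $|u-u_*|\le Mn$ and $|e^u-e^{u_*}|\le Mn$. By (5), the set where $\Delta\le m$ has length $O(m^2/(1+e^{u_*}))$ for $m\ge1$. So (4) and (6) give

$$\int_{W\setminus W'}Kw\,du\le e^{Cn}\,\frac{K_*w_*}{1+e^{u_*}}\sum_{m\ge Mn}m^Ce^{-m/4}.$$

If $W\ne W'$, then $W'$ contains an interval of length $c/(1+e^{u_*})$ on which $\Delta\le1$. That interval contributes at least $e^{-Cn}K_*w_*/(1+e^{u_*})$. These constants do not depend on $M$. Thus, for a large absolute constant $M$, the integral over $W'$ is accurate.

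Cut $W'$ in three ways:

- into regular intervals, by Lemma 2(b);
- into intervals on which $|v|$ varies by a factor of at most $2$;
- at $y=y_0$ and at $y=y_0-2^i$ for $1\le2^i\le n$.

Since $|v|$ varies on $W'$ by a factor $O(n^4)$, there are $O(\log n)$ cuts in total.

A resulting panel with $y\ge y_0$ has $|Y|=O(1)$, by Lemma 1(b). A panel in the end cell has $|Y|\le\max(1,\operatorname{dist}(Y,y_0))$, and $D\asymp D_0$ on that cell. In both cases Lemma 1(c) gives $|du/dy|\le C|U|/|Y|$ on a complex $c|Y|$-neighborhood of $Y$. After $c$ is decreased, this neighborhood is mapped into the neighborhood of $U$ on which Lemma 2(b) bounds $w$. Hence every panel is good.

### 3.5 Runtime

Region 1 costs $O(n\log n)$ operations and Region 2 costs $O(n)$. Regions 3 and 4 consist of $O(\log n)$ good panels, which are found and sorted in $O(\log^2n)$ operations and cost $O(n)$ each. All contributions are nonnegative, so their sum is accurate. This proves Theorem 1. $\square$

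As a consequence, the log-likelihood of $m$ observations, when finite, can be computed within absolute error $\varepsilon\in(0,1)$ in $O(mn\log n)$ operations, where $n=2+\lceil\log(m/\varepsilon)\rceil$. The bound is uniform over the data and the whole parameter space.

## 4 Elliptical α-Stable Random Vectors

**Theorem 2.** *Let $0<\alpha<2$, let $\Sigma$ be positive definite, and let $\mathbf X\in\mathbb R^d$ have characteristic function $\exp\{-(\mathbf t^T\Sigma\mathbf t)^{\alpha/2}+\mathrm i\,\mathbf t^T\boldsymbol\mu\}$. Given $\det\Sigma$ and $q=(\mathbf x-\boldsymbol\mu)^T\Sigma^{-1}(\mathbf x-\boldsymbol\mu)$, the density of $\mathbf X$ at $\mathbf x$ can be computed with relative error at most $e^{-n}$ in at most $C(n^3\log^2n+\log(2d/\alpha))$ operations.*

**Proof.** Take $a=\alpha/2$ and $\omega=0$ in Section 2. We have $\mathbf X\overset d=\boldsymbol\mu+\sqrt{2A}\,\mathbf G$, where $\mathbf G\sim N(0,\Sigma)$ is independent of $A$ and $\mathbb Ee^{-sA}=e^{-s^a}$. By the table, $\xi=\log\big(b(a/A)^{a/b}\big)$ has density $I_1(e^\xi)/\pi$. This is Kanter's representation [9]. Put

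$$\kappa=b/a,\qquad c_0=1/(ab^\kappa),\qquad\gamma=\kappa d/2,\qquad\rho=c_0q/4 .$$

Then $1/A=c_0e^{\kappa\xi}$, and the density equals

$$\frac{(c_0/4\pi)^{d/2}}{\pi\sqrt{\det\Sigma}}\int_{\mathbb R}I_1(e^\xi)\exp(\gamma\xi-\rho e^{\kappa\xi})\,d\xi .$$

We compute this integral from $O(n^2\log n)$ accurate values of $I_1$. Section 3 supplies each of them in $O(n\log n)$ operations.

*Step 1: bounds for negative $\xi$.* Pollard's convergent series [10] for the density $f_A$ is

$$xf_A(x)=\frac1\pi\sum_{k\ge1}\frac{\Gamma(ak+1)}{k!}\sin(\pi bk)\,x^{-ak}.$$

It gives

$$J_-(\xi):=e^{-b\xi}I_1(e^\xi)=\kappa\sum_{k\ge1}p_k\sin(\pi bk)\,e^{b(k-1)\xi},\qquad p_k=\frac{\Gamma(ak+1)}{k!\,a^{ak}b^{bk}} .$$

By Stirling's formula, $p_k\asymp\big(\frac{1+ak}{1+k}\big)^{1/2}\big(\frac e{bk}\big)^{bk}$. Hence $|p_k\sin\pi bk|\lesssim k\sin\pi b$ for all $k$. Moreover, $p_k\sin\pi bk\gtrsim k\sin\pi b$ for $k\le k_0=\max(1,\lfloor1/(2b)\rfloor)$.

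Since $1/4\le bk_0\le1$, the terms with $k>k_0$ form a fraction of at most $(1+R)e^{-R/4}$ of the sum $\sum_k ke^{-b(k-1)R}=(1-e^{-bR})^{-2}$. So there is an absolute $R_0\ge2$ such that, for $R\ge R_0/2$ and real $\tau$,

$$|J_-(-R+\mathrm i\tau)|\lesssim J_-(-R)\asymp\kappa\sin(\pi b)\Big(1+\frac1{bR}\Big)^2.\tag{7}$$

Put $R_1=\max(R_0,1/b)$. In Steps 2 and 3 the integrand is $e^HJ_-$, with $H(\xi)=(b+\gamma)\xi-\rho e^{\kappa\xi}$. The maximizer of $H$ on each interval used below is explicit.

*Step 2: $\xi\le-R_1$.* Here $J_-$ is constant up to a bounded factor, so we may restrict to the interval $W'$ of Lemma 3(a). Use formula (B.1) of Appendix B together with $e^x-1-x\ge|x|-1$. They give

$$H_*-H\ge(b+\gamma)(|\xi-\xi_*|-1/\kappa).$$

Since $\kappa\ge b$, it follows that $|W'|=O(nR_1)$. Refine the partition of Lemma 3(a) into $O(n)$ intervals of length at most $R_1$. By (7), $J_-$ is tame on each of them, and Lemma 2(a) applies.

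*Step 3: $\xi=-R$ with $R_0<R<R_1$.* If this range is nonempty, then $\kappa R\le2$ on it. Put $g(R)=H(-R)$. The integrand is comparable to a constant multiple of $e^{g(R)}R^{-2}$, and $-g''\ge0$ is constant up to a factor $e^2$. Let $R_*$ maximize $g$ on $[R_0,R_1]$. We claim that it suffices to keep

$$R\le e^nR_0\qquad\text{and}\qquad e^{-n}R_*\le R\le e^nR_* .$$

Since $g$ decreases beyond $R_*$, the mass of $R>e^nR_*$ is $O(e^{-n})$ times that of $[R_*,2R_*]$.

Now consider $e^nR_0<R<e^{-n}R_*$, and put $\sigma=g'(R_0)\ge0$. Where $\sigma R\le1$ we have $g(R)\le g(R_0)+1$, so this part has $O(e^{-n})$ times the mass of $[R_0,2R_0]$.

The part where $\sigma R>1$ is empty unless $\sigma R_*>e^n$, and its mass is at most $\sigma e^{g(R_*/4)}$. The bound on $g''$ gives $g'\ge c\sigma$ on $[R_0,R_*/2]$. Hence $[R_*/2,R_*]$ has mass at least $e^{g(R_*/4)+c\sigma R_*}/R_*$. The ratio of the two masses is at most $\sigma R_*e^{-c\sigma R_*}=O(e^{-n})$. This proves the claim.

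The retained set consists of $O(n)$ intervals on which $R$ varies by a factor of at most $2$. On each of them $J_-$ is tame and is constant up to a bounded factor. Lemmas 3(a) and 2(a) integrate each one with $O(n\log n)$ values.

*Step 4: $\xi\ge-R_0$.* The function $G(t)=\log(t/\sin t)$ has nonnegative Taylor coefficients, and so does $-bv(t)=G(t)-aG(at)-bG(bt)$. Thus $e^{-v}-1$ is convex and increases from $0$ to $\infty$. Its inverse has a decreasing derivative $\psi$. With $z=e^\xi$,

$$I_1(z)=ze^{-z}J_+(\xi),\qquad J_+(\xi)=\int_0^\infty(1+x)e^{-zx}\psi(x)\,dx=z^{-2}\int_0^\infty(z+x)e^{-x}\psi(x/z)\,dx .$$

The two expressions show that $-2\le(\log J_+)'\le0$. Also, for $|\tau|\le1$,

$$|J_+(\xi+\mathrm i\tau)|\le J_+(\xi+\log\cos\tau)\le4J_+(\xi).$$

The integrand is $e^HJ_+$, where now $H(\xi)=(1+\gamma)\xi-e^\xi-\rho e^{\kappa\xi}$. If $H'(-R_0)\le0$, take $\xi_*=-R_0$.

Otherwise the zero of $H'$ lies in $[-R_0,\log(1+\gamma)]$, and $|H''|\le(1+\kappa)(1+\gamma)$ to its left. Bisection finds $\xi_*$ with $0\le H'(\xi_*)\le1$ in $O(1+\log(2d/\alpha))$ steps. Move the factor $e^{H'(\xi_*)\xi}$ from $e^H$ to $J_+$.

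In either case, $\xi_*$ is now an exact maximizer of $H$, and $|(\log J_+)'|\le2$. Since $H''\le-e^{-R_0}$, we have $H_*-H\ge c(\xi-\xi_*)^2$. Hence $J_+(\xi)\lesssim J_+(\xi_*)e^{(H_*-H)/2}$ on the whole range, and $J_+(\xi)\asymp J_+(\xi_*)$ where $H\ge H_*-1$.

By (2) we may restrict to $W'$, which has length $O(\sqrt n)$. Refine its partition into intervals of length at most $1$. On these $J_+$ is tame, and Lemma 2(a) applies.

The three ranges use $O(n^2\log n)$ values of $I_1$ in total, and their contributions are nonnegative. $\square$

## 5 Conclusion

In exact arithmetic, one algorithm evaluates every scalar stable density and both tail probabilities with relative error $e^{-n}$ in $O(n\log n)$ operations. Its switching points are given by formulas, so no fitted cutoffs are needed. The relative-error guarantee also excludes spurious zeros. Elliptical densities inherit a bound that is uniform in the argument and logarithmic in $d/\alpha$.

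These results concern operation counts. The constants are effective, but we have not computed them, and the algorithm has not been implemented. We make no claim about the working precision that a floating-point version would need, or about multivariate laws that are not elliptical.

## Appendix A. Proof of Lemma 1

Let $G(x)=\log(x/\sin x)$. For $x,x'\in[0,\pi)$, the partial fraction expansion of the cotangent gives $G'(x')-G'(x)=(x'-x)T(x,x')$, where

$$T(x,x')=\sum_{k\ne0}\frac1{(k\pi-x)(k\pi-x')}\asymp\frac1{(\pi-x)(\pi-x')} .$$

All terms of this series are positive. For $b>0$,

$$bv=\big[\log(t+\eta)-a\log t-b\log(t+\omega)\big]-\big[G(\varphi_3)-aG(\varphi_1)-bG(\varphi_2)\big].$$

Differentiate, and use $1=2ab+a^2+b^2$ and $G'(0)=0$. This gives $-v'(t)=\lambda_1+\lambda_2$, where

$$\lambda_1=\frac{a\omega^2}{t(t+\omega)(t+\eta)},\qquad\lambda_2=2a\varphi_3T(0,\varphi_3)+a^2(t+\omega)T(\varphi_1,\varphi_3)+abt\,T(\varphi_2,\varphi_3).\tag{A.1}$$

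Moreover,

$$v(t)=\int_t^\infty\lambda_1-\frac abG(\eta)-\int_0^t\lambda_2.\tag{A.2}$$

For $b=0$ we have $v=\omega/t-\log(1+\omega/t)-(\omega+t)G'(t)-G(t)$. Both formulas then remain true, with the middle term of (A.2) omitted. In particular $v'<0$.

With $s=L-t=\pi-\varphi_3$, the estimate of $T$ gives

$$\lambda_2\asymp\frac as\Big[t+\eta+\frac{a(t+\omega)}{s+\varphi_2}+\frac{bt}{s+at}\Big].\tag{A.3}$$

**Part (a), left half.** Here $s\asymp L$ and $s+\varphi_2\asymp1$. Also $\eta+a\omega=\omega$, and either $L\ge\pi/2$ or $\omega\ge\pi/2$. So (A.3) gives $\lambda_2\asymp a(t+\omega)/L$.

If $t\le\omega$, then $t\lambda_1\gtrsim a\omega$, which dominates both $t\lambda_2$ and $at^2$ up to a constant. If $t>\omega$, then $L>\pi/2$ and $t\lambda_2\asymp at^2$. Thus

$$D\asymp a\Big[\frac{\omega^2}{(t+\omega)(t+\eta)}+t^2\Big].$$

On the successive cells this is comparable to $a/b$, $a\omega/t$, $a\omega^2/t^2$ and $at^2$. On the end cell, $t\lambda_1=\frac ab(1+t/\omega)^{-1}(1+t/\eta)^{-1}$ and $t\lambda_2\lesssim\frac ab\,t/L$. This gives the stated expansion.

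**Part (a), right half.** Here $t\asymp L$ and $t+\eta\asymp1$. Put $\Omega=\omega+L\ge\pi$, so that $\varphi_2\asymp b\Omega=\pi-aL$. Then $s\lambda_1\lesssim a\omega$ and

$$s\lambda_2\asymp a\Big[1+\frac{a\Omega}{s+b\Omega}+\frac{bL}{s+aL}\Big].$$

If $a\le1/2$, then $\Omega\asymp1$ and $\nu=aL$, and we get $D\asymp aL/(s+aL)$.

If $a>1/2$, the middle term is $\gtrsim\Omega$ and dominates, so $D\asymp\Omega/(s+b\Omega)$. In this case either $\nu=b\Omega$, or $L/2<\nu<b\Omega$.

In all cases $(s+\nu)D$ is constant on the half up to a bounded factor. So $j=-1$ outside the end cell, and $D$ is constant up to a bounded factor on it.

For the expansion on the end cell, use

$$-bv'=\cot s+a^2\cot\varphi_1+b^2\cot\varphi_2 .$$

On the right half, $\varphi_1$ and $\varphi_2$ are at distance at least $\nu/2$ from $0$ and from $\pi$. Hence $bD=1+O(s/\nu)$.

**Part (b).** First take the left half with $\eta<L/2$, and let $t\ge\eta$. For $t'\ge t$ we have $\lambda_1(t')\le2\lambda_1(t)(t/t')^2$, so the first term of (A.2) is at most $2t\lambda_1$. Since $L\asymp1$ and $G(\eta)\lesssim\eta^2$, the other two terms are $O(at(t+\omega))=O(t\lambda_2)$. Hence $|v|\le CD$.

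If $\eta\ge L/2$, only the midpoint of $(0,L)$ has to be checked on the left half. There $s=L/2\le\pi/3$, and

$$bv=a\log\frac{a\sin s}{\sin as}+b\log\frac{\sin s}{\sin(1+a)s}+b\log b=O(a),$$

while $D\asymp a/b$.

So the bound always holds at the midpoint, where the two halves have the same $D$. On the right half outside the end cell, $D$ is comparable to a constant multiple of $e^{-y}$. Integrating from the midpoint proves the bound there.

**Part (c).** Expand (A.1) using the series for $T$. Each term is nonnegative on $(0,L)$. It is a constant times a product of at most three factors $\ell^{\pm1}$, where $\ell$ is one of $t+\omega$ and $k\pi-\varphi_i$ with $k\in\mathbb Z$. Every nonconstant $\ell$ is affine in $r$, with a real zero $\rho\notin(0,L)$.

The only zeros that can lie in $(-L,0)$ are $-\eta$ and $-\omega$ on the left half, and $-(\pi-aL)/a$ and $-aL/b$ on the right half. These are negatives of breakpoints.

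Let $r=e^\zeta$, with $\zeta$ in the disc or on the line described in part (c). Then $|r|\le2L/3$. Moreover, either $|\arg r|\le1/4$, or $|r|$ differs from every positive breakpoint by a factor of at least $e$. In either case $|r-\rho|\asymp|e^y-\rho|$ for every zero $\rho$.

Each term is therefore bounded by a constant times its value at $e^y$. The series converges locally uniformly and gives $|dv/d\zeta|\le CD(y)$. Cauchy's estimate on the disc gives $|D'|\le CD$.

**Part (d).** Let $v^*$ be the given value. Evaluate $v$ at the finite cell ends to find the cell containing the root $y$.

If this is the end cell, part (a) gives $y=y_0-|v^*-v(y_0)|/D_0+O(1)$.

Otherwise let $y'$ be the end of the cell at which $e^{jy}$ is smallest. If $y'$ is finite, then $|v^*-v(y')|\asymp D(y')(e^{j(y-y')}-1)$. Hence

$$y=y'+\frac1j\log\Big(1+\frac{|v^*-v(y')|}{D(y')}\Big)+O(1).$$

The end $y'$ is infinite only on the left half with $\omega=0$. There $v\to0$ as $t\to0$ and $|v|\asymp at^2$, so $y=\frac12\log(|v^*|/a)+O(1)$.

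In every case we have an explicit bracket of bounded length. Intersect it with the cell and perform $O(m)$ bisection steps. $\square$

## Appendix B. Error analysis for the quadrature rules

**Proof of Lemma 2.** (a) Split $I$ into $O(1)$ equal parts $I'$, such that the disc of radius $|I'|$ about the midpoint of each lies in the given neighborhood. The Taylor polynomial of degree $m$ approximates $\Phi$ on $I'$ within $2^{-m}e^{Cn}\min_I\Phi$.

The Clenshaw–Curtis rule with $m+1$ nodes is exact in degree $m$ and has positive weights [11]. For $m$ a power of two, it is computed in $O(m\log m)$ operations [12]. Its relative error is thus at most $2^{1-m}e^{Cn}$, and we take $m\asymp n$ large enough. Because the weights are positive, relative errors in the values are not amplified.

(b) Cut the negative part at $0,-1,-2,-4,\dots$, stopping once the modulus exceeds the length of the original interval. The positive part has length $O(\log n)$, and we cut it in unit steps. All pieces $U$ are regular.

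On the $|U|/2$-neighborhood of a negative piece, $\operatorname{Re}u\le1/2$. On that of a positive piece, $e^u$ varies by at most a constant times its variation on $U$. So $u$ and $e^u$ vary by $O(n)$ on these neighborhoods, and $w_0$ and $w_1$ are tame.

For $w_2$, use $|w_2(u)|\le|e^u|\exp|e^u|$ on the neighborhood, and $w_2(u)\gtrsim e^u/n$ for real $u\le\log n$. $\square$

**Proof of Lemma 3.** (a) Put $\tau=\xi-\xi_*$ and $E(x)=e^x-1-x$. On $W$,

$$H_*-H=|H'(\xi_*)\tau|+\sum_{i=1}^2\rho_ie^{\kappa_i\xi_*}E(\kappa_i\tau).\tag{B.1}$$

If this vanishes identically, take $W'=W$. Otherwise note that $E(x)\asymp\cosh x-1$ for $x\ge0$, and $E(x)\asymp\min(x^2,|x|)$ for $x\le0$. These comparison functions have elementary inverses.

On each side of $\xi_*$, find where each of the three comparison terms reaches a suitable constant multiple of $n$, and take the nearest such point. There the right side of (B.1) lies between $4n$ and $Cn$. Let $W'$ be the part of $W$ between the two points.

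Suppose that $W$ extends beyond $W'$ on one side, and that $H_*-H=1$ at distance $\tau_1$ from $\xi_*$ on that side. By convexity, $H_*-H$ grows at rate at least $1/\tau_1$ beyond $W'$. This proves (2).

For each $i$ with $\rho_i>0$, put $u_i=\kappa_i\xi+\log\rho_i$. We have $H''\le-\kappa_i^2e^{u_i}$, and $H$ varies by $O(n)$ on $W'$. Taking a second difference gives

$$\kappa_i^2|I|^2\max_Ie^{u_i}\le Cn\qquad\text{for every }I\subset W'\text{ with }\kappa_i|I|\le1.\tag{B.2}$$

In particular, the range of $u_i$ on $W'\cap\{u_i\ge0\}$ has length $O(\log n)$. For each $i$, cut $W'$ at $u_i=-n$, and cut the part where $u_i\ge-n$ into $O(\log n)$ intervals that are regular in the variable $u_i$.

On a piece $I$ of the common refinement, delete from $H$ any term with $u_i\le-n$. This changes $e^H$ by a factor $1+O(e^{-n})$.

On the $|I|/2$-neighborhood of $I$, each remaining exponential differs from a real affine function by $O(n)$. If $u_i\le0$ on $I$, it is bounded by $2$. If $u_i\ge0$ on $I$, this follows from Taylor's formula and (B.2).

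So the modified $H$ equals an affine function plus $O(n)$. That affine function varies by $O(n)$ on $I$, and hence on the neighborhood. This proves tameness.

(b) For $k=0,1$, the integrand is $e^H$ with $H(u)=(\gamma+k)u-e^u$, whose maximizer on $W$ is explicit. Apply part (a) and Lemma 2(a).

For $k=2$, replace $w_2$ by $e^u$ on $u\le-n$ and by $1$ on $u\ge\log n$. Both replacements are accurate, and the resulting integrals are elementary. In between, $w_2$ varies by a factor $O(e^n)$. By (2), we may therefore truncate this range using part (a) with $H(u)=\gamma u$. On what remains $e^{\gamma u}$ is tame, and Lemma 2 completes the computation. $\square$
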